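# Exact Sample Sizes for Ordinal Embedding under General Response Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ordinal embedding places $n$ items in $\mathbb R^d$ using answers to questions such as "is $i$ closer to $j$ or to $k$?" A model with $N$ degrees of freedom cannot be identified from fewer than $N$ different questions. This paper shows that random questions attain this bound. The results hold for every analytic response model that is nondegenerate in each argument, for $2\le d=o(\sqrt n)$, and with $o(n)$ unknown link parameters. First, prediction is all or nothing: the sampled questions locally determine almost all response probabilities or almost none. Second, the model becomes locally identifiable exactly when there are $N$ questions and every item occurs in $d$ of them. For $d\ge1.2\log n$ this happens at question $N$. Third, $N+3d$ questions with $d+1$ occurrences of every item determine all response probabilities uniquely. This last result covers every analytic function of the two distances, and every rational model in which an item can be located from landmarks.

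## 1 Ordinal Embedding and Parameter Counting

Recovering points from comparisons of their distances is a problem that goes back to Shepard [2]. Jain, Jamieson and Nowak [1] study answers whose probabilities are a known function of $D_{ij}-D_{ik}$, where $D_{ij}=\|x_i-x_j\|^2$. They prove prediction bounds for $O(dn\log n)$ random answers. Guided by a parameter count, they also show that the complete list of differences determines $D$, although the linear map from $D$ to that list has a kernel. Later work gives recovery rates and sample bounds up to constant or logarithmic factors [5, 6, 7]. We ask whether the parameter count itself is the correct number of random triplets, and whether the answer depends on the model.

The closest results concern other measurements. For observed distances in fixed dimension, Lew, Nevo, Peled and Raz [8] found the hitting times for rigidity and global rigidity. Peled and Peleg [9] treated $d=o(\sqrt n)$. Where the parameter count is the obstruction, they reached it up to a factor $1+o(1)$; see also [10, 11]. Hamaguchi and Tanigawa [12] treated entries of tensors of fixed rank, within the framework of [13]. Local rigidity for fixed systems of length differences is studied in [14]. These sampling results rely on the algebra of the particular measurement. We obtain the exact count in growing dimension for a general function of three points.

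### 1.1 Identification from Random Triplets

A *triplet* $t=(i,j,k)$ is an ordered triple of distinct items. A *model* is a function $F_\theta(x,y,z)$ of three points of $\mathbb R^d$ and a parameter $\theta\in\mathbb R^q$, where $q=0$ is allowed. Write $\xi=(\theta,x_1,\dots,x_n)$ and $F_t(\xi)=F_\theta(x_i,x_j,x_k)$.

> **Identification from Random Triplets.** Each time triplet $t$ is asked, the answer is "$j$" with probability $f(F_t(\xi))$, where $f$ is known and strictly monotone. How many random triplets are needed before their response probabilities determine those of all triplets?

Any unknown part of the link is placed in $F_\theta$. Two classes will be important.

A **distance model** has $F_t=h_\theta(D_{ij},D_{ik})$ for points of $\mathbb R^d$. Here $h$ is analytic in $\theta$ and in two positive arguments, and depends on both of those arguments. Examples are the crowd kernel [3], the models of [4], and differences of unsquared distances, with their tuning parameters unknown.

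A **rational model with trilateration** is a rational $F$ with the following property in each of its three slots, stated here for the first. For some $r$ and some rational map $R$,
$$x=R\big(\theta,\ (y_l,z_l)_{l\le r},\ (F_\theta(x,y_l,z_l))_{l\le r}\big)\tag{1}$$
identically. No bound on $r$ or on degrees is required. Examples are $x\cdot(y-z)$ and $\|x-y\|_p^p-\|x-z\|_p^p$ for even $p$, where (1) follows by polynomial interpolation.

The model of [1] belongs to both classes. For it, and for $1.2\log n\le d=o(\sqrt n)$, our results say the following with high probability. Put $N=dn-\binom{d+1}2$.

- After $N-1$ triplets, almost every response probability is undetermined.
- After $N$ triplets, a generic embedding is locally determined.
- After $N+3d$ triplets, almost every embedding is determined up to isometry.

### 1.2 Organization of Paper

Section 2 proves the all-or-nothing law. Its main tool is a cloning argument, which finds exact structure in any dense set of triplets. Section 3 derives the sample size for local recovery, and Section 4 treats global recovery and noisy answers. Supporting lemmas are proved in the supplementary materials.

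Several ideas are borrowed. Passing from a dense closure to a clique and then expanding it follows [8, 9], and a union bound over contracted sets appears in [9]. Lemma 3 uses the pinning method [15, 16]. Deducing uniqueness from rigidity after deleting a vertex is due to Tanigawa [17]. The commutator step in Section 4 comes from the theory of subdirect products [18].

### 1.3 Notation and Assumptions

**Assumption 1.** We have $d\ge2$. Either $F$ is rational, with its poles excluded, or it is real analytic for $\theta$ in a connected open set and distinct points in a connected open subset of $\mathbb R^d$. For each slot and almost every $(\theta,x)$, the gradients with respect to the point $x$ in that slot span $\mathbb R^d$ as the other two points vary.

Distance models satisfy this, since the span is nonzero and invariant under rotations about $x$. The same argument applies to spherical and hyperbolic distances.

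**Assumption 2.** The samples $t_1,t_2,\dots$ are independent uniform triplets, and $K:=q+2d^2=o(n)$.

The model may vary arbitrarily with $n$. We write w.h.p. for "with probability tending to one". Let $S_m=\{t_1,\dots,t_m\}$. Let $\tau_r$ be the first time at which every item has occurred in $r$ samples. By the coupon collector bound, $\tau_1\ge\frac14n\log n$ w.h.p.

Let $\mathcal T(B)$ be the set of triplets on $B$, and let $\mathcal T=\mathcal T([n])$. For a set $H$ of triplets, put $F_H=(F_t)_{t\in H}$, and let $H-v$ consist of its members avoiding $v$.

Each minor of the Jacobian vanishes either identically or on a null set. Call $\xi$ *generic* if only minors of the first kind vanish there. Fix a generic point for the $n$ items and two auxiliary sets $C_1,C_2$ of $n$ items each, and evaluate gradients there. Ranks of submatrices do not depend on this choice and are unchanged by relabeling items. We refer to this as *symmetry*. Define
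$$\operatorname{rk}H=\dim\operatorname{span}\{\nabla F_t:t\in H\},\qquad N=\operatorname{rk}\mathcal T,$$
$$\operatorname{cl}H=\{t\in\mathcal T:\operatorname{rk}(H\cup\{t\})=\operatorname{rk}H\},\qquad \rho(H)=|\operatorname{cl}H|/|\mathcal T|.$$
By the constant rank theorem, $t\in\operatorname{cl}H$ exactly when $F_t$ is a function of $F_H$ near a generic point. Thus $N$ is the number of degrees of freedom, and $\operatorname{rk}H=N$ means local identifiability.

A *flex* of $H$ on an item set $V$ is a vector $w=(w_\theta,(w_v)_{v\in V})$ orthogonal to $\nabla F_t$ for all $t\in H$. Flexes form a space $W(H)$. The *link* of a triplet through $v$ is the pair of its other items. An *$r$-fan* at $v$ consists of $r$ triplets through $v$ with disjoint links. A family through $v$ without a $d$-fan has $O(dn)$ members, because fewer than $2d$ items meet all its links.

**Lemma 1.**

*(a) Suppose $t$ and at most $d-1$ other triplets pass through $v$, and the link of $t$ is disjoint from their links. Then $\nabla_vF_t$ is outside the span of their $v$-gradients. In particular, the $v$-gradients of a $d$-fan form a basis.*

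*(b) There is $g\in[0,K]$ such that $\operatorname{rk}\mathcal T(B)=d|B|+q-g$ whenever $|B|\ge2d+3K$.*

Hence $N=dn+o(n)$. Also, if $B$ is as in (b) and $Q$ is a $d$-fan at $v\notin B$ with links in $B$, then
$$\operatorname{rk}(\mathcal T(B)\cup Q)=\operatorname{rk}\mathcal T(B\cup\{v\}).\tag{2}$$

## 2 Prediction Is All or Nothing

**Theorem 1.** *If $m\ge N-1$ and $m/n\to\infty$, then $\rho(S_m)(1-\rho(S_m))\to0$ in probability.*

The proof uses three lemmas. The first is a standard consequence of a mistake bound.

**Lemma 2.** *Let $E_0\supseteq E_1\supseteq\cdots$ be subsets of $\mathcal T$, with $E_s$ determined by $t_1,\dots,t_s$. Suppose $t_s\in E_{s-1}$ for at most $M$ values of $s$. With probability at least $1-e^{-2\delta^2m}$, we have $|E_m|/|\mathcal T|\le M/m+\delta$.*

*Proof.* The indicators of $t_s\in E_{s-1}$ have conditional means $|E_{s-1}|/|\mathcal T|\ge|E_m|/|\mathcal T|$ for $s\le m$. Apply the Azuma–Hoeffding inequality. ∎

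**Lemma 3.** *Fix $\delta>0$. Let $H\subseteq V_1\times V_2\times V_3$, with disjoint parts of size at most $n$. If every item of $V=V_1\cup V_2\cup V_3$ lies in at least $\delta n^2$ triplets, then $\dim W(H)\le q+O_\delta(d^2)$.*

*Proof.* Let $W^U$ be the space of flexes vanishing at $\theta$ and on $U\subseteq V$. Let $W^U_v$ be its projection to item $v$. For independent uniform $v,u_1,u_2,\ldots\in V$, the numbers
$$a_s=\mathbb E\dim W_v^{\{u_1,\dots,u_s\}}$$
are nonincreasing and lie in $[0,d]$. Put $T=\lceil217d/\delta^2\rceil$. Some $s<T$ has $a_s-a_{s+2}\le2d/T$.

Call $(v,a,b)$ *exceptional* for $U$ if $W_v^{U\cup\{a,b\}}\ne W_v^U$. By averaging, there is $U$ with $|U|\le T$ for which the number of exceptional triples is at most
$$2d(3n)^3/T<\delta^2n^3/4.\tag{3}$$

Call $v$ *free* if $W^U_v\ne0$. Suppose $t\in H$ passes through a free $v$, has link $\{a,b\}$, and $(v,a,b)$ is not exceptional. Then $\nabla_vF_t$ is orthogonal to $W^U_v$. By Lemma 1(a), such triplets contain no $d$-fan, so they number $O(dn)$. Each free item therefore has at least $\delta n^2/2$ exceptional links.

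An exceptional link contains a free item, and each item belongs to at most $n$ links of $v$. So if one item is free, at least $\delta n/2$ are. This contradicts (3). Thus $W^U=0$ and $\dim W(H)\le q+dT$. ∎

Lemma 3 confines the flexes to a small space, but that space depends on $H$. The next lemma replaces it by a space depending only on a set of items, which makes a union bound possible.

For $A\subseteq[n]$, let $P_3(A)$ be the space of vectors $(w_\theta,w_A)$ that extend to a flex of $C_1\times C_2\times A$. Define $P_1(A)$ and $P_2(A)$ likewise, with $A$ in the first or second slot. By Lemma 1(a), such a vector is determined by $w_\theta$ and the values of its extension on $d$ fixed items of each of $C_1,C_2$. Hence $\dim P_r(A)\le K$.

**Lemma 4 (cloning).** *Fix $\delta>0$ and a slot $r$. Let $H\subseteq V_1\times V_2\times V_3$, with disjoint parts in $[n]$ and $|H|\ge\delta n^3$. For large $n$, there is $A\subseteq V_r$ with $|A|\ge\delta n/16$ such that every flex of $H$ satisfies $(w_\theta,w_A)\in P_r(A)$.*

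*Proof.* Take $r=3$. Repeatedly delete items lying in fewer than $\delta n^2/4$ remaining triplets. This leaves a nonempty family $H_0$, which does not depend on the order of deletion. Each of its parts has at least $\delta n/4$ items.

Now delete $\lfloor\delta n/8\rfloor$ items $v_1,v_2,\dots$ of the first part one at a time, obtaining $H_1,H_2,\dots$. All remaining degrees stay at least $\delta n^2/8$, so $\dim W(H_s)=o(n)$ by Lemma 3. Each $v_s$ has a $d$-fan, so every restriction map
$$W(H_{s-1})\to W(H_s)$$
is injective. There are linearly many such maps, so one of them is bijective.

For that $s$, let $L\subseteq V_2\times V_3$ be the set of links of $v_s$ in $H_{s-1}$. Then $|L|\ge\delta n^2/4$. Bijectivity is a condition on ranks. By symmetry, it still holds when $v_s$ is replaced by any $c\in C_1$. These clones share no triplet, so the extensions can be made simultaneously. Thus every flex of $H$, restricted to $\theta$ and $V_2\cup V_3$, extends to a flex of $C_1\times L$.

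Apply the same argument to $C_1\times L$, with $\delta/4$ in place of $\delta$, cloning an item of the second part into $C_2$. The initial deletion treats all items of $C_1$ alike and therefore keeps them all. The chosen item thus has link set $C_1\times A$, with $|A|\ge\delta n/16$. Every flex extends to $C_1\times C_2\times A$, as required. ∎

*Proof of Theorem 1.* Fix $\delta>0$, and put $H=\operatorname{cl}S_m$ and $\rho=\rho(S_m)$. We construct disjoint sets $A_1,A_2,\dots$ with slots $r_1,r_2,\dots$.

Suppose at least $\delta n^3$ members of $H$ have an item outside the sets already chosen. For some slot, a third of them have such an item in that slot. A random partition into three parts retains $1/27$ of these in expectation. Lemma 4 then gives a new set, disjoint from the earlier ones, of size at least $\delta n/1296$.

The construction stops after $O_\delta(1)$ steps. If the sets cover $\alpha n$ items, then
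$$\rho\le\alpha^3+\delta+o(1).\tag{4}$$
Every flex of $S_m$ is a flex of $H$, so it lies in
$$P=\{w:(w_\theta,w_{A_l})\in P_{r_l}(A_l)\text{ for all }l\},\qquad \dim P\le(1-\alpha)dn+o(n).$$

There are only $e^{O_\delta(n)}$ possible systems of sets and slots. For each fixed system, let $E_s$ consist of the triplets whose gradients are not orthogonal to $P\cap W(S_s)$. Whenever $t_s\in E_{s-1}$, this intersection loses a dimension. So Lemma 2 applies with $M=\dim P$. Since $m/n\to\infty$, w.h.p. its conclusion holds for all systems at once.

For the system constructed above, $W(S_m)\subseteq P$, so $E_m=\mathcal T\setminus H$. As $m\ge(1-o(1))dn$, we obtain
$$1-\rho\le1-\alpha+\delta+o(1).$$
Thus $\alpha\le\min\{1,\rho+2\delta\}$, and (4) gives $\rho-\rho^3\le8\delta$. Since $\delta$ was arbitrary, the theorem follows. ∎

## 3 Local Recovery

There are two evident obstructions to local identifiability. One is having fewer than $N$ triplets. The other is an item $v$ lying in fewer than $d$ triplets. In that case there is a nonzero flex supported at $v$, which by Lemma 1(a) is not a flex of $\mathcal T$. For random triplets, these are the only obstructions.

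**Theorem 2.** *Under Assumptions 1 and 2, w.h.p.*
$$\min\{m:\operatorname{rk}S_m=N\}=\max\{N,\tau_d\}.$$
*If $d\ge1.2\log n$, then w.h.p. this time equals $N$, and $\rho(S_{N-1})\to0$ in probability.*

*Proof.* We use two facts, proved in the supplementary materials.

**Lemma 5.** *There is an absolute $\zeta>0$ such that w.h.p. the following holds for $e\in\{0,1\}$ and all $m\ge\max\{N-1,\tau_{d+e}\}$. Every nonempty set $Z$ of at most $\zeta n$ items contains an item with a $(d+e)$-fan in $S_m$ whose links avoid $Z$. Moreover, all but $o(n)$ items have a $(d+2)$-fan in $S_m$.*

**Lemma 6.** *There is an absolute $c>0$ such that, if $d\to\infty$, then w.h.p. every collection of at most $cN$ of the first $N$ samples has independent gradients.*

*Step 1: w.h.p. $\rho=1-o(1)$ at time $\max\{N,\tau_d\}$.* If $d<\sqrt{\log n}$, apply Lemma 2 with $E_s=\mathcal T\setminus\operatorname{cl}S_s$, $M=N$ and $m=\lfloor\frac14n\log n\rfloor$.

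Otherwise fix $\varepsilon\in(0,1)$. Call $s\le N$ *surprising* if the other $N-1$ samples have a closure of density at most $\varepsilon$ that contains $t_s$. By independence, each index is surprising with probability at most $\varepsilon$.

If $\rho(S_N)\le\varepsilon$, the $N$ gradients do not have rank $N$, so they are dependent. On the event of Lemma 6, a minimal dependence involves at least $cN$ indices, and all of them are surprising. Markov's inequality gives
$$\mathbb P(\rho(S_N)\le\varepsilon)\le\varepsilon/c+o(1).$$
Since $\varepsilon$ is arbitrary, Theorem 1 implies $\rho(S_N)\to1$ in probability.

*Step 2: on the event of Lemma 5, if $m\ge\max\{N-1,\tau_d\}$ and $\rho(S_m)=1-o(1)$, then $\operatorname{rk}S_m=N$.* Put $H=\operatorname{cl}S_m$. Apply Lemma 4 to three nearly equal parts. This gives $A$ of size $\Omega(n)$ such that all flexes of $H$ restrict into $P_3(A)$.

Since $H$ misses only $o(n^3)$ triplets, it contains disjoint triplets $u_1,\dots,u_{K+1}$ on $A$. As $\dim P_3(A)\le K$, some $\nabla F_{u_r}$ lies in the span of the gradients of
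$$(C_1\times C_2\times A)\cup\{u_1,\dots,u_{r-1}\}.$$
Let $A'$ be $A$ without the items of $u_1,\dots,u_{r-1}$. By symmetry, the gradient of every triplet on $A'$ lies in the same span. Every flex of $H$, restricted to $\theta$ and $A$, extends to a flex of the displayed family. Therefore $\mathcal T(A')\subseteq H$, and $|A'|=\Omega(n)$.

Take a maximal $B\supseteq A'$ with $\mathcal T(B)\subseteq H$. By (2), no item outside $B$ has a $d$-fan in $H$ with links in $B$. Each such item accounts for $\Omega(n^2)$ triplets missing from $H$, so only $o(n)$ items lie outside $B$. Lemma 5, applied to $[n]\setminus B$, now forces $B=[n]$.

The two steps prove the first assertion. For the second, an item's degree at time $N-1$ is binomial with mean $(3+o(1))d$. It is at most $d$ with probability at most $e^{-(2-\log3-o(1))d}=o(1/n)$. So $\tau_{d+1}\le N-1$ w.h.p. Since $\operatorname{rk}S_{N-1}<N$, Step 2 and Theorem 1 force $\rho(S_{N-1})\to0$. ∎

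Neither main restriction can simply be dropped. If $d$ is of order $\sqrt n$ in the model of [1], the first $N$ samples contain a repetition with probability bounded away from zero. For nondegeneracy, consider $F=\sum_{a=1}^{d-1}x_a(y_d+z_d)^a$, where subscripts denote coordinates. Every item must occupy the first slot $d-1$ times. For $d\ge1.2\log n$, a constant fraction of items have not done so by time $dn\ge\max\{N,\tau_d\}$.

## 4 Global Recovery

Local identifiability allows distant solutions. Say that $H$ *determines* $H'$ if, for almost every $\xi$, every $\xi'$ with $F_H(\xi')=F_H(\xi)$ also has $F_{H'}(\xi')=F_{H'}(\xi)$. This relation is transitive.

**Theorem 3.** *Under Assumptions 1 and 2, let $F$ be a distance model or a rational model with trilateration. Put*
$$m^*=\max\{N+3d,\ \tau_{d+1}\}.$$
*Then w.h.p. $S_{m^*}$ determines $\mathcal T$. In a distance model it also determines almost every configuration up to similarity.*

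For the model of [1], Theorem 4 of that paper states that all the differences $D_{ij}-D_{ik}$ together determine $D$ when $n>d+2$. Hence $N=dn-\binom{d+1}2$, and recovery is up to isometry. This gives the statements in Section 1.1.

The plan is to show that a second solution is obtained by applying a separate map to each item, and then that these maps coincide. We first state two lemmas, proved in the supplementary materials.

**Lemma 7.** *Let $H$ have rank $r$, and let $\Xi_0$ be a parameter set of full measure. For almost every $\xi$, the fibre of $F_H$ through $\xi$ has the following properties. The points of $\Xi_0$ are dense in it. The Jacobian has rank $r$ throughout it. Any two of its points have neighborhoods that $F_H$ maps into a common $r$-dimensional submanifold.*

Let $\operatorname{Iso}(\theta,\theta')$ be the set of triples of birational maps of $\mathbb R^d$ satisfying, almost everywhere,
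$$F_{\theta'}(\sigma_1x,\sigma_2y,\sigma_3z)=F_\theta(x,y,z).\tag{5}$$

**Lemma 8.** *In either class of models, there is a set $\Theta_0$ of full measure such that the following holds for $\theta,\theta'\in\Theta_0$.*

*(a) Analytic diffeomorphisms satisfying (5) on a product of three balls extend to a member of $\operatorname{Iso}(\theta,\theta')$.*

*(b) Two members of $\operatorname{Iso}(\theta,\theta')$ that agree in two slots are equal.*

*(c) In a distance model, each member is $(\sigma,\sigma,\sigma)$ for a similarity $\sigma$.*

Let $\Xi_0$ consist of the generic parameters with $\theta\in\Theta_0$. Call $\xi,\xi'\in\Xi_0$ a *regular pair* for $H$ if they lie in one fibre with the properties in Lemma 7. Call $v$ *removable* from $H$ if it has a $d$-fan in $H$ and $\operatorname{rk}H=\operatorname{rk}(H-v)+d$.

**Lemma 9.** *Given a regular pair, each removable item $v$ has a germ $\sigma_v$ of an analytic diffeomorphism, taking $x_v$ to $x'_v$, with the following property. Suppose each item of $t=(i,j,k)\in H$ is removable and has a $d$-fan in $H$ whose links avoid $t$. Then*
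$$\gamma_t:=(\sigma_i,\sigma_j,\sigma_k)\in\operatorname{Iso}(\theta,\theta').$$

*Proof.* Let $\mathcal M$ be the common image manifold, and choose a $d$-fan $Q$ at $v$. The coordinates indexed by $(H-v)\cup Q$ have rank $\dim\mathcal M$. They are therefore injective on $\mathcal M$ near $F_H(\xi)$.

Move $x_v$ to a nearby point $x$. By Lemma 1(a) and the inverse function theorem, there is a unique nearby position $\sigma_v(x)$ for $x_v'$ that keeps the two values of $F_Q$ equal. The map $\sigma_v$ is an analytic diffeomorphism. The values on $H-v$ have not changed, so injectivity shows that all values on $H$ remain equal. In particular, $\sigma_v$ does not depend on $Q$.

Now move $i$, $j$ and $k$ in turn, using fans whose links avoid $t$. A move of one item does not affect the fans of the other two, so the same argument applies at each stage. Equality in coordinate $t$ is (5) on a product of balls. Apply Lemma 8(a). ∎

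We will use the following consequence.

**(∗)** *Fix $B$. Suppose that, for every regular pair, the maps $\sigma_v$ with $v\in B$ are germs of one birational map $\sigma$ with $(\sigma,\sigma,\sigma)\in\operatorname{Iso}(\theta,\theta')$. Then $H$ determines $\mathcal T(B)$.*

Indeed, (5) and continuity give $F_t(\xi')=F_t(\xi)$ for $t\in\mathcal T(B)$. Density extends this equality to the whole fibre.

*Proof of Theorem 3.* Put $S=S_{m^*}$. W.h.p. it has rank $N$.

*Step 1: almost all items are removable.* Fix $v$. The samples avoiding $v$ form a uniform process on $n-1$ items. W.h.p. at least $N-d$ of them arrive by time $m^*$. For $d\ge\sqrt{\log n}$, this holds because w.h.p. at most $4d$ of the first $N+3d$ samples contain $v$. For smaller $d$, it follows from $m^*\ge\frac14n\log n$.

W.h.p. $m^*=O(n(d+\log n))$. By a time of this order, the expected number of pairs of samples sharing $v$ and another item is $O((d+\log n)^2/n)=o(1)$. So w.h.p. deleting $v$ leaves all other degrees at least $d$. Theorem 2 for $n-1$ items and Lemma 1(b) give $\operatorname{rk}(S-v)=N-d$.

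Let $U$ be the set of removable items having a $(d+2)$-fan. By Markov's inequality and Lemma 5, $|U|=n-o(n)$ w.h.p. Lemma 9 applies to every sample contained in $U$.

*Step 2: two properties of the sample.* Fix a small $\delta>0$. Associate to $t=(i,j,k)$ the vector $e_t=(e_i,e_j,e_k)\in\mathbb Z^{3n}$. The following hold w.h.p. already for the first $\lfloor\frac14n\log n\rfloor$ samples.

(i) Every product of three sets of size at least $\delta n$ contains a sample.

(ii) For every item set $V$, the lattice generated by the vectors of the samples inside $V$ contains $e_t$ for all but $\delta n^3$ triplets $t$ on $V$.

Property (i) is a union bound over $8^n$ products. For (ii), consider the covolume of the lattice within its span, which is always at least $1$. A generator that raises the rank multiplies it by at most $\sqrt3$. Any other generator that enlarges the lattice at least halves it. So the lattice grows at most $6n$ times. Lemma 2 and a union bound over $V$ give (ii).

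*Step 3: almost all maps lie in one coset of an abelian group.* Take a regular pair for $S$. Let $\Gamma=\operatorname{Iso}(\theta,\theta)$, and define the groups
$$G_2=\{a:(a,1,c)\in\Gamma\text{ for some }c\},\qquad G_3=\{a:(a,b,1)\in\Gamma\text{ for some }b\}.$$
The commutator of $(a,1,c)$ and $(a',b,1)$ is $([a,a'],1,1)$, which is trivial by Lemma 8(b). Hence $G=G_2\cap G_3$ is abelian.

For samples $t,t'$ inside $U$, we have $\gamma_{t'}^{-1}\gamma_t\in\Gamma$. If they share their second item, their first items $i,i'$ therefore satisfy $\sigma_iG_2=\sigma_{i'}G_2$.

Form a bipartite graph on two copies of $U$, joining the first and second items of each such sample. Its left side cannot be split along components into two sets of size at least $\delta n$. Otherwise the neighborhood of one set would miss half of $U$, contradicting (i). So one component contains all but $\delta n$ left vertices. The same argument applies with the third slot.

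We obtain $U'\subseteq U$, depending only on $S$, with $|U'|\ge|U|-2\delta n$. For a fixed $u\in U'$,
$$\sigma_v=\sigma_ua_v\quad\text{with }a_v\in G\qquad(v\in U').$$

*Step 4: almost all maps coincide.* Since $G$ is abelian, the elements $a_v$ define a homomorphism $\chi:(\mathbb Z^{U'})^3\to G^3$. For samples $t,t'$ inside $U'$,
$$\chi(e_t-e_{t'})=\gamma_{t'}^{-1}\gamma_t\in\Gamma.$$
Thus $\chi$ maps into $\Gamma$ every vector with coordinate sum zero in the lattice generated by these samples.

By (ii) and averaging, there are $j,k\in U'$ and $B\subseteq U'$, with $|B|\ge(1-5\delta)n$, such that $e_{(i,j,k)}$ lies in this lattice for all $i\in B$. The set $B$ depends only on $S$. For $i,i'\in B$, subtraction gives $(a_{i'}^{-1}a_i,1,1)\in\Gamma$. Lemma 8(b) yields $\sigma_i=\sigma_{i'}$. By (i), some sample lies inside $B$. So (∗) shows that $S$ determines $\mathcal T(B)$.

*Step 5: the remaining items.* Take $5\delta\le\zeta$, and enlarge $B$ to a maximal set such that $S$ determines $\mathcal T(B)$. If $B\ne[n]$, Lemma 5 gives $v\notin B$ with a $(d+1)$-fan $Q\subseteq S$ whose links lie in $B$.

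Consider $H=\mathcal T(B)\cup Q$, which $S$ determines. Deleting an item of $B$ destroys at most one member of $Q$. By (2), every item of $B\cup\{v\}$ is removable from $H$. Lemma 9 applies to every $t\in H$; for $t\in Q$, use the fan $Q\setminus\{t\}$ at $v$.

Apply Lemma 8(b) to triplets of $H$ that differ in one slot. It shows that all the maps, including $\sigma_v$, coincide. By (∗), $H$ determines $\mathcal T(B\cup\{v\})$, contradicting maximality. Hence $S$ determines $\mathcal T$.

Finally, in a distance model, apply Lemmas 9 and 8(c) to $H=\mathcal T$. The two configurations of every regular pair are similar. By density, so are all configurations in the fibre. ∎

We can now return to noisy answers. The following extends the consistency theorem of [1], which samples from all triplets, to a nearly minimal set of questions.

**Theorem 4.** *In the setting of Theorem 3, suppose $f$ has a continuous nonzero derivative. W.h.p. over $S=S_{m^*}$, the following holds for almost every $\xi$ and every compact parameter set $\Xi$ containing it. Ask each triplet of $S$ independently $R$ times, and let $\hat\xi\in\Xi$ be a least squares fit to the observed frequencies. Then*
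$$\mathbb E\|F_{\mathcal T}(\hat\xi)-F_{\mathcal T}(\xi)\|^2\le C/R,$$
*where $C$ does not depend on $R$.*

*Proof.* By Lemma 7, $F_S$ has rank $N$ throughout the fibre through $\xi$. Near each point of that fibre, $F_{\mathcal T}$ is therefore a smooth function of $F_S$. By Theorem 3, $F_{\mathcal T}$ is constant on the fibre. Compactness gives
$$\|F_{\mathcal T}(\xi')-F_{\mathcal T}(\xi)\|\le C'\|f(F_S(\xi'))-f(F_S(\xi))\|\qquad(\xi'\in\Xi).$$
At $\xi'=\hat\xi$, the last norm is at most twice the norm of the frequency errors. Its mean square is thus at most $|S|/R$. ∎

Before time $\max\{N,\tau_d\}$, no number of repetitions allows consistent estimation of all response probabilities.

## 5 Future work

The local threshold is exact. For $d\ge1.2\log n$, the global threshold is located only within $[N,N+3d]$, a window of relative width $O(1/n)$. We do not know whether $N+1$ triplets suffice for every model in Theorem 3.

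Our results count questions rather than individual noisy answers. The constant in Theorem 4 is not explicit, so they do not settle the conjecture of [1] on the number of noisy answers needed. They do show that identifiability requires only order $n(d+\log n)$ triplets. Bounding the condition number near the threshold, and finding the embedding efficiently there, are natural next problems.

## 6 Supplementary Materials

### 6.1 Proof of Lemma 1

(a) Choose a basis among the $v$-gradients of the other triplets. It has at most $d-1$ members and does not depend on the two points in the link of $t$. By Assumption 1, for almost every value of the other variables, those two points can be placed so that $\nabla_vF_t$ is outside its span. A corresponding minor is then not identically zero, so it is nonzero at the generic point.

(b) Let $g_b=\dim W(\mathcal T([b]))$, so that $g_{2d}\le K$. For $b\ge2d$, a new item has a $d$-fan with links in $[b]$. Restriction of flexes is therefore injective, and $g_{b+1}\le g_b$. Some $b$ with $2d\le b\le2d+3K$ must have $g_{b+3}=g_b$.

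By symmetry, every flex on $[b]$ then extends to any three new items. Its value at each new item is determined by its values on $\theta$ and $[b]$. These extensions are thus consistent, and they satisfy every triplet on any larger set. So $g_{b'}=g_b$ for all $b'\ge b$. ∎

### 6.2 Sparsity of the Sample

Put $\Lambda=d+\log n=o(\sqrt n)$ and $m_+=\lceil10n\Lambda\rceil$. By Chernoff's bound, w.h.p. $\tau_{d+1}\le m_+$ and all degrees at time $m_+$ are $O(\Lambda)$. Call one of the first $m_+$ samples *tangled* if it shares a pair of items with another. The following hold w.h.p.

**(P1)** *The incidence graph between these samples and the pairs they contain is a forest.*

In a cycle through $\ell\ge2$ samples, each intermediate sample shares a pair with its predecessor. This has probability $O(n^{-2})$. The last sample contains two distinct earlier pairs, one from each neighbor, which has probability $O(n^{-3})$. The expected number of cycles is at most
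$$O(m_+^2/n^3)\sum_{\ell\ge2}O(m_+/n^2)^{\ell-2}=o(1).$$

**(P2)** *Every item lies in $O(1)+o(d)$ tangled samples.*

Condition on which $O(\Lambda)$ samples contain $v$. Let $Y_1$ count their links that meet an earlier link. Let $Y_2$ count samples avoiding $v$ that contain one of these links. At most $3Y_1+Y_2$ samples through $v$ are tangled. Each $Y_i$ is dominated by a binomial variable of mean $\mu=O(\Lambda^2/n)=o(1)$, so $\mathbb P(Y_i\ge r)\le\mu^r$. Take $r=3$ if $\Lambda\le n^{1/4}$, and $r=\lceil\log n\rceil=o(d)$ otherwise. Then sum over $v$.

**(P3)** *Fix $\eta\in(0,1)$ and let $m/n\to\infty$. For every $Z$ with $|Z|\le\eta n/(6e)$, at most $\eta m|Z|/n$ of the first $m$ samples have two or more items in $Z$.*

A sample has this property with probability at most $3(|Z|/n)^2$. The failure probability is therefore at most
$$\sum_{1\le z\le\eta n/(6e)}\left[\frac{en}z\left(\frac{3ez}{\eta n}\right)^{\eta m/n}\right]^z=o(1).$$

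### 6.3 Proofs of Lemmas 5 and 6

*Proof of Lemma 5.* Let $m_-$ be the least $m\ge N-1$ such that $\mathbb P(\operatorname{Bin}(m,3/n)<d)\le n^{-0.9}$. Then $m_-\le m_+$.

The degrees are sums of independent indicator vectors of uniform subsets, so they are negatively associated [19]. In particular, events bounding two different degrees from above are negatively correlated. If $m_->N-1$, Chebyshev's inequality shows that w.h.p. some degree is below $d$ at time $m_--1$. Hence w.h.p. $m_-\le\max\{N-1,\tau_d\}$.

Put $s=\lceil\beta\Lambda\rceil$ for a small absolute $\beta>0$. Call an item *low* if its degree at time $m_-$ is below $d+s$. If $d\ge10\log n$, Chernoff's bound shows that w.h.p. no item is low.

Otherwise $\Lambda\le11\log n$. Comparing successive binomial probabilities gives
$$\mathbb P(v\text{ is low})\le n^{-0.9}\sum_{j\le s}\frac{(61\Lambda)^j}{j!}\le n^{-0.9}(61e/\beta)^s\le n^{-0.8}$$
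when $\beta$ is small enough. Conditional on any two samples, one specified item is low with probability $O(n^{-0.8})$, and two are low with probability $O(n^{-1.6})$. At time $m_+$, the expected number of pairs of samples sharing two items is $O(\Lambda^2)$. The expected number of intersecting pairs, including equal indices, is $O(n\Lambda^2)$. So w.h.p.:

- only $o(n)$ items are low;
- no tangled sample contains a low item;
- no sample, and no union of two intersecting samples, contains two low items.

Untangled samples through an item form a fan. By (P2), every item that is not low has a $(d+2)$-fan at time $m_-$.

By monotonicity it suffices to take $m=\max\{N-1,\tau_{d+e}\}\in[m_-,m_+]$. If every item of $Z$ is low, the samples through any one of them give the required fan.

Otherwise let $Z'$ be the set of items of $Z$ that are not low. Apply (P3) at time $m_+$ with $\eta=\beta/100$, which fixes $\zeta$. Some $v\in Z'$ shares at most $\beta\Lambda/3$ samples with other items of $Z'$. Discard those samples, the tangled ones, and the at most one remaining sample through $v$ containing a low item. At least $d+1$ samples remain, and they form the required fan. ∎

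*Proof of Lemma 6.* Let $C$ be a minimal dependent collection with $|C|\le cN$. Let $Z$ consist of the items lying in more than $d$ members of $C$. Since $N\le2dn$, we have $|Z|\le6cn$.

Suppose $t\in C$ contains $v\notin Z$. Every coefficient of the dependence is nonzero. Lemma 1(a), applied to the coordinates of $v$, shows that $t$ shares a pair containing $v$ with another member of $C$. So each member of $C$ is tangled or lies inside $Z$.

Apply (P3) with $m=2dn$ and $\eta=1/10$, taking $c$ small enough. Together with (P2), it bounds the number of incidences between $C$ and $Z$ by $(0.6+o(1))d|Z|$. By the definition of $Z$, this forces $Z=\emptyset$.

Now the shared pairs of each member of $C$ cover all three of its items. Each member thus has at least two shared pairs. The incidence graph contains a cycle, contradicting (P1). ∎

### 6.4 Proof of Lemma 7

Call a set of values *negligible* if its $r$-dimensional Hausdorff measure is zero. By Sard's theorem for smooth maps [20, 3.4.3], the image of the points of rank below $r$ is negligible. Cover the remaining points by countably many charts in which $F_H$ is a coordinate projection onto an embedded analytic $r$-manifold $\mathcal M_a$.

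By Fubini's theorem, outside a negligible set of values, $\Xi_0$ has full measure in the fibre of every chart. Near a point of $\mathcal M_a\cap\mathcal M_b$ where the two germs differ, the intersection is a proper analytic subset of $\mathcal M_a$. Such points therefore also form a negligible set.

The preimage of a negligible set has Lebesgue measure zero in each chart, and the charts cover almost all parameters. Every value outside these three negligible sets has the stated properties. ∎

### 6.5 Proof of Lemma 8

*Rational models.* Let $\Theta_0$ consist of those $\theta$ for which no denominator in $F$, or in the three identities (1) after substitution, vanishes identically in the points. The maps $\sigma_2,\sigma_3$ are open. So we can choose landmarks $y_l,z_l$ in their domains for which (1) is valid at $\theta'$ and $(\sigma_2y_l,\sigma_3z_l)$. Together with (5), this gives
$$\sigma_1(x)=R\big(\theta',\ (\sigma_2y_l,\sigma_3z_l)_l,\ (F_\theta(x,y_l,z_l))_l\big).$$
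Thus $\sigma_1$ is rational and is determined by $\sigma_2,\sigma_3$. The same argument applies to the other slots and to the inverse maps. Equation (5) is then an identity of rational functions. This proves (a) and (b).

*Distance models.* Let $\Theta_0$ consist of those $\theta$ for which neither partial derivative of $h_\theta$ vanishes identically. Pass to smaller disjoint balls $U_1,U_2,U_3$ on whose product both derivatives are nonzero. Differentiating (5) in $y$ shows that
$$D\sigma_2(y)^{\mathsf T}(\sigma_2y-\sigma_1x)\text{ is a nonzero multiple of }y-x.\tag{6}$$
So $\sigma_1$ maps segments of lines through $y\in U_2$ into lines through $\sigma_2y$. It follows that
$$D^2\sigma_1(x)[u,u]\wedge D\sigma_1(x)u=0$$
for an open set of vectors $u$. This is a polynomial identity in $u$, so it holds for all $u$. Hence $\sigma_1$ maps all segments to segments. By the local fundamental theorem of projective geometry [21], a diffeomorphism on a ball in dimension at least two with this property is the restriction of a projective map $\sigma$.

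Take two lines through $y\in U_2$ that meet $U_1$. Their images both contain $\sigma y$ and $\sigma_2y$. Thus $\sigma_2=\sigma$, and likewise $\sigma_3=\sigma$.

The vector $\sigma y-\sigma x$ is parallel to $D\sigma(y)(y-x)$. By (6), $D\sigma(y)^{\mathsf T}D\sigma(y)$ has an open set of eigenvectors, so it is scalar. On $U_2$, the map $\sigma$ therefore preserves lines and angles. It takes every triangle there to a similar triangle, so it is a similarity.

Analytic continuation extends the equalities $\sigma_r=\sigma$ to the original balls, and extends (5) to all triples of distinct points. This proves (a). Birational maps are diffeomorphisms on suitable balls, so it also proves (c), and (b) follows. ∎
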